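\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\atanh}{atanh}
\newcommand{\Rtwo}{R_{\leftrightarrow}}
\newcommand{\ent}{\mathsf H}
\newcommand{\Cat}{\mathsf G}
\newcommand{\T}{\mathsf T}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\allowdisplaybreaks[2]
\title{Copy-by-copy and collective two-way randomness distillation from isotropic states}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Alternating measurements and gentle decoders give a hierarchy of achievable rates for two-way randomness distillation. Wilde recently asked whether this hierarchy converges to the two-way distillable randomness, even for qubit isotropic states. We answer the question for the hierarchy in which each instrument acts on one copy of the source, as in his two-round protocol. First, we evaluate its limit for every qubit isotropic state. The value is an explicit integral, and the converse is a potential that covers all single-copy instruments and any number of rounds. No finite level attains the limit when the noise parameter satisfies $0<p<1$. Second, we prove that the limit is strictly below the two-way distillable randomness for all sufficiently small $p>0$. The better protocol converts a few copies into weakly entangled pure pairs and interferes them with the remaining copies. Finally, in every local dimension $d$, we show that both rates of an isotropic state lie between $(1-p)\ln d-16p$ and $(1-p)\ln d$ nats. The coefficient of $p$ in the known converse is therefore correct up to an additive constant independent of the dimension. We do not determine the exact two-way rate.
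\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}\label{sec:intro}
\subsection{Background and motivation}
In randomness distillation, Alice and Bob turn many copies of a bipartite state into a shared uniform string, and they pay for every classical symbol that they exchange. The best net rate is an operational measure of the classical correlation in the state. Devetak and Winter characterized it for communication in one direction~\cite{DW04}. Much less is known about the two-way rate $\Rtwo$. Lami, Regula, Wang, and Wilde proved a general converse, evaluated it for qubit isotropic states, and asked for the gap to the one-way rate to be closed~\cite{LRWW23}.

Wilde showed that the one-way rate is not the answer~\cite[Section~12]{Wilde26}. In his protocol, Bob measures each copy weakly, Alice gently decodes his outcomes, and only then does she measure. Repeating these steps gives a hierarchy of lower bounds on $\Rtwo$. In~\cite[Section~14.2]{Wilde26}, he asked whether the hierarchy converges to $\Rtwo$ and singled out qubit isotropic states as the first case to understand.

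A negative answer requires control of every level at once. Later instruments may depend on all earlier outcomes, and the number of rounds is unbounded, so a numerical search over short protocols does not suffice. We find the limit exactly and then construct a protocol that exceeds it.

\subsection{Summary of results}
Rates are in nats unless stated otherwise. The isotropic state of local dimension $d$ is defined as
\begin{equation}
 \rho^{(p,d)}\coloneqq(1-p)\Phi_d+pI/d^2,\qquad 0\leq p\leq1,
\end{equation}
where $\Phi_d$ is maximally entangled, and $\rho^{(p)}\coloneqq\rho^{(p,2)}$. Let $J_r$ denote the best rate of the $r$-round construction, and let $J\coloneqq\lim_rJ_r$. Each instrument acts on one copy and may depend on that copy's earlier outcomes. It is otherwise arbitrary, and compression and decoding are collective. Ref.~\cite{Wilde26} does not define the hierarchy formally. Ours is the direct continuation of its two-round protocol, and Section~\ref{sec:model} gives the precise definition.

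\subsubsection{The exact limit for qubits}
Theorem~\ref{thm:limit} states that, for $0<p<1$,
\begin{equation}
 J(\rho^{(p)})=\ln2-\frac{p(2-p)}2\int_0^1\frac{\atanh s(w)}{s(w)}\,dw,
 \qquad s(w)\coloneqq\sqrt{(1-w)\big(1+(1-p)^2w\big)}.
 \label{eq:intro-limit}
\end{equation}
Moreover, $J_r(\rho^{(p)})<J(\rho^{(p)})$ for every finite $r$. At $p=1/2$, numerical integration gives approximately $0.219$ bits, compared with $0.189$ bits for one-way communication and $0.212$ bits for the optimized two-round family of~\cite{Wilde26}. As $p\to0$,
\begin{equation}
 J(\rho^{(p)})=\ln2-2\Cat p+o(p),
\end{equation}
where $\Cat=0.91596\ldots$ is Catalan's constant.

\subsubsection{The hierarchy does not converge to the two-way rate}
Theorem~\ref{thm:separation} gives constants $c,p_0>0$ such that
\begin{equation}
 \Rtwo(\rho^{(p)})\geq J(\rho^{(p)})+\frac{cp}{\ln^3(1/p)}\qquad(0<p<p_0).
 \label{eq:intro-gap}
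\end{equation}
Thus, at low noise, no number of rounds can replace instruments that act across copies.

\subsubsection{The two-way rate in every dimension}
Theorem~\ref{thm:all-d} shows that, for all $d\geq2$ and $0\leq p\leq1$,
\begin{equation}
 (1-p)\ln d-16p\leq J(\rho^{(p,d)})\leq\Rtwo(\rho^{(p,d)})\leq(1-p)\ln d.
 \label{eq:intro-all-d}
\end{equation}
The last inequality follows from~\cite{LRWW23}, and our contribution is the first. In particular, $[\ln d-\Rtwo(\rho^{(p,d)})]/(p\ln d)$ tends to one as $d\to\infty$, uniformly in $p\in(0,1]$. The constant $16$ is not optimized, and the lower bound improves on the one-way rate only for very small $p$.

\subsection{Relation to prior work}
The one-way isotropic rate follows from~\cite{DW04,King03}; see~\cite[Proposition~11.1]{Wilde26}. The coding argument behind the hierarchy is an iteration of~\cite[Theorem~12.1]{Wilde26} and rests on compression with quantum side information~\cite{DW03}. Salek and Winter used instruments with retained quantum outputs in noninteractive protocols~\cite{SW22}. We claim no novelty for this coding step. The isotropic value of the converse in~\cite{LRWW23} also appears in the earlier work of Synak, Horodecki, and Horodecki on localizable information~\cite{SHH05}.

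Our proof of~\eqref{eq:intro-limit} follows a strategy from classical interactive source coding. Ma and Ishwar characterized infinite-message limits by separately concave functionals and evaluated them for the AND function~\cite{MI13}. Braverman, Garg, Pankratov, and Weinstein used a related concavity argument to find the information complexity of AND~\cite{BGPW13}. The quantum potential and its convexity proof are new here.

The protocol for~\eqref{eq:intro-gap} uses hashing~\cite{BDSW96} and entanglement dilution with sublinear communication~\cite{LP99}. Its instruments are finite-dimensional versions of photon loss monitored by homodyne detection. The alternating reduction used for~\eqref{eq:intro-all-d} is reminiscent of the disjointness protocol of H\aa stad and Wigderson~\cite{HW07}.

\subsection{Organization}
Section~\ref{sec:model} defines the hierarchy, and Section~\ref{sec:limit} evaluates its limit. Section~\ref{sec:linear} gives a linear estimate used in the two constructions that follow. Section~\ref{sec:collective} proves the separation, Section~\ref{sec:all-d} treats arbitrary dimensions, and Section~\ref{sec:conclusion} concludes. The appendix contains the convexity calculation.

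\section{Notation, distillation task, and hierarchy}\label{sec:model}
We first separate the operational rate from the single-copy optimization that bounds it from below. All systems are finite dimensional. Conditional states are left unnormalized, so for $\omega_{AB}\geq0$ we define
\begin{equation}
 S(A)_\omega\coloneqq-\Tr\!\left[\omega_A\ln\frac{\omega_A}{\Tr\omega}\right],\qquad
 \Delta(\omega)\coloneqq S(A)_\omega-S(B)_\omega.
\end{equation}
These functions are continuous and homogeneous of degree one. We also write $D(\omega\|\tau)\coloneqq\Tr[\omega(\ln\omega-\ln\tau)]$ and $x_+\coloneqq\max\{x,0\}$. Norms of matrices are operator norms.

\subsection{The two-way task}
A protocol on $\rho^{\otimes n}$ consists of local operations and finitely many classical messages, with alphabet sizes $d_1,d_2,\ldots$. Each party outputs a symbol from an alphabet of size $d_{\rm out}$. The net rate is $(\ln d_{\rm out}-\sum_i\ln d_i)/n$. The two-way distillable randomness $\Rtwo(\rho)$ is defined as the supremum of the limiting net rates for which the joint output approaches a shared uniform variable in total variation. This is equivalent to the definition in~\cite{LRWW23,Wilde26}.

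\subsection{Measurement trees}
A \emph{measurement tree} is a finite rooted tree in which each internal node belongs to one party. That party applies Kraus operators $(K_x)_x$ with $\sum_xK_x^\dagger K_x=I$, and the outcome selects a child. Let $\rho^t$ denote the unnormalized state at node $t$ when the input is $\rho$. The \emph{gain} of a node belonging to Alice is defined as
\begin{equation}
 S(B)_{\rho^t}-\sum_xS(B)_{\rho^{tx}}.
\end{equation}
This is the probability of the node times the mutual information between her outcome and Bob's system. For a node belonging to Bob, replace $B$ by $A$.

The gain of a tree is the sum over its nodes. We define $J_r(\rho)$ as the supremum over trees of depth at most $r$, and $J(\rho)\coloneqq\sup_rJ_r(\rho)$. Instruments with several Kraus operators per outcome give nothing more, because retaining their dilation systems cannot decrease any of these mutual informations.

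\begin{proposition}[Achievability]\label{prop:coding}
Every bipartite state satisfies $J(\rho)\leq\Rtwo(\rho)$.
\end{proposition}
\begin{proof}
Insert trivial instruments so that the levels of the tree alternate between the parties, and run it on each of $n$ copies. At level $j$, let $X_j$ be the outcome, $X_{<j}$ the earlier outcomes, and $Q_j$ the other party's quantum system. By~\cite{DW03}, a description of any rate above $H(X_j|X_{<j}Q_j)$ lets that party decode all $n$ outcomes with vanishing error. By the gentle-measurement lemma~\cite{Winter99}, the decoder changes the joint state by $o(1)$ in trace norm. These errors add over a fixed number of levels.

Both parties then hold $n$ independent transcripts. They apply the same extracting function to obtain nearly uniform randomness at any rate below $\sum_jH(X_j|X_{<j})$. The net rate approaches $\sum_jI(X_j;Q_j|X_{<j})$, which is the gain.
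\end{proof}

It is convenient to count what a tree fails to extract. The \emph{deficit} is defined as $L(\rho)\coloneqq S(B)_\rho-J(\rho)$. The \emph{charge} of a node $t$ belonging to Bob is defined as $\sum_y\Delta(\rho^{ty})-\Delta(\rho^t)$, and Alice's nodes have no charge. If $E$ purifies $\rho$, the charge is the probability of $t$ times $I(Y;AE)-I(Y;A)$, so it is nonnegative. Telescoping Bob's entropy gives
\begin{equation}
 S(B)_\rho-\text{gain}=\text{total charge}+\sum_{\text{leaves }t}S(B)_{\rho^t}.
 \label{eq:telescoping}
\end{equation}
Continuing at each leaf with a nearly optimal tree shows that
\begin{equation}
 0\leq L(\rho)\leq\text{total charge}+\sum_{\text{leaves }t}L(\rho^t).
 \label{eq:continue}
\end{equation}

\section{An exact potential for qubit isotropic states}\label{sec:limit}
We now evaluate $J(\rho^{(p)})$. Each node is described by two Bloch vectors. A simple strategy keeps them orthogonal and lengthens them at the same speed. We then extend its value to a potential on all pairs of Bloch vectors and prove that no instrument gains more than the decrease of this potential. Throughout, $0<p<1$, $q\coloneqq1-p$, and $\nu\coloneqq1-q^2$.

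\subsection{Coordinates and entropies}
For $P>0$, define
\begin{equation}
 h(P,y)\coloneqq\frac12\int_0^\infty\frac{ds}{P+\sqrt y\cosh s},\qquad
 \ent(P,y)\coloneqq\int_0^yh(P,y')\,dy'.
 \label{eq:kernel}
\end{equation}
The function $h$ decreases in $y$. Changing variables to $\tanh(s/2)$ gives
\begin{equation}
 h(1,y)=\frac{\atanh\sqrt{1-y}}{2\sqrt{1-y}},\qquad 0<y<1.
 \label{eq:kernel-closed}
\end{equation}
This is the derivative of the entropy of a qubit state with determinant $y/4$. By homogeneity, $\ent(P,y)$ is the entropy of a positive $2\times2$ matrix with trace $P$ and determinant $y/4$.

Let $K_A$ and $K_B$ be the products of the Kraus operators leading to a node. Write
\begin{equation}
 M\coloneqq K_A^\dagger K_A=a_0(I+a\cdot\sigma),\qquad
 N\coloneqq(K_B^\dagger K_B)^\T=b_0(I+b\cdot\sigma),
\end{equation}
where $\sigma$ is the vector of Pauli matrices. Nodes with $M=0$ or $N=0$ are omitted. An instrument of Alice splits $M$ into a sum of positive semidefinite matrices, and every such splitting is realized by an instrument. The same holds for Bob and $N$. Define
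\begin{equation}
 \begin{gathered}
 u\coloneqq1-|a|^2,\qquad v\coloneqq1-|b|^2,\qquad P\coloneqq1+q\,a\cdot b,\\
 y_A\coloneqq q^2uv+\nu u,\qquad y_B\coloneqq q^2uv+\nu v.
 \end{gathered}
\end{equation}
Bob's marginal has the nonzero spectrum of $a_0\sqrt N(I+q\,a\cdot\sigma)\sqrt N/2$. Taking its trace and determinant, and arguing likewise for Alice, gives
\begin{equation}
 S(A)=a_0b_0\ent(P,y_A),\qquad S(B)=a_0b_0\ent(P,y_B).
 \label{eq:node-entropies}
\end{equation}

\subsection{The diagonal tree}\label{subsec:diagonal}
Suppose that $a\perp b$. To lower $v$ to $v'$, Bob chooses a unit vector $e$ orthogonal to both $a$ and $b$. He splits $N$ into two parts of equal trace with Bloch vectors $b\pm\sqrt{v-v'}\,e$. Both children still satisfy $a\perp b$. Alice has an analogous move.

Given $1=u_0>u_1>\cdots>u_n\geq0$, the \emph{diagonal tree} lowers first $v$ and then $u$ to $u_k$, for $k=1,\ldots,n$. The weights $a_0b_0$ sum to one at each level, and $\Delta=0$ when $u=v$. By~\eqref{eq:node-entropies}, Bob's $k$th move therefore has total charge
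\begin{equation}
 \ent\big(1,y_k+\nu(u_{k-1}-u_k)\big)-\ent(1,y_k),\qquad y_k\coloneqq q^2u_{k-1}u_k+\nu u_k.
 \label{eq:diagonal-charge}
\end{equation}

We also record the states along this tree. Up to local unitaries, the normalized state at a node is
\begin{equation}
 (1-p)\psi+p\,\alpha\otimes\beta,\qquad
 \alpha\coloneqq\frac{I+a\cdot\sigma}2,\quad\beta^\T\coloneqq\frac{I+b\cdot\sigma}2,
 \label{eq:diagonal-state}
\end{equation}
where $\psi$ is pure. The marginals $\psi_A$ and $\psi_B^\T$ have Bloch vectors $a+\sqrt u\,b$ and $b+\sqrt v\,a$, both of length $\sqrt{1-uv}$.

\subsection{The potential and the exact limit}
The potential of a node is defined as
\begin{equation}
 \Psi(M,N)\coloneqq a_0b_0\left[\ent(P,\min\{y_A,y_B\})
 -\nu\int_0^{\min\{u,v\}}h(P,q^2w^2+\nu w)\,dw\right].
 \label{eq:potential}
\end{equation}
Its behavior under instruments is governed by the following lemma, which is proved in Appendix~\ref{app:convexity}.

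\begin{lemma}[Convexity]\label{lem:convexity}
For fixed $v>0$, the function
\begin{equation}
 F(P,u)\coloneqq\nu\int_0^{\min\{u,v\}}h(P,q^2w^2+\nu w)\,dw
 +\big[\ent(P,y_B)-\ent(P,y_A)\big]_+
\end{equation}
is jointly convex on $P>0$, $u\geq0$. It is nonincreasing in $u$, and strictly decreasing for $u<v$.
\end{lemma}

\begin{theorem}[Limit of the copy-by-copy hierarchy]\label{thm:limit}
For $0<p<1$,
\begin{equation}
 J(\rho^{(p)})=\ln2-\nu\int_0^1h(1,q^2w^2+\nu w)\,dw.
 \label{eq:limit}
\end{equation}
Moreover, $J_r(\rho^{(p)})<J(\rho^{(p)})$ for every finite $r$.
\end{theorem}
\begin{proof}
\textbf{Achievability.}
Use the diagonal tree with $u_k=1-k/n$. For $k<n$, the charge~\eqref{eq:diagonal-charge} is at most $(\nu/n)h(1,q^2u_k^2+\nu u_k)$. The integrand in~\eqref{eq:limit} is decreasing, so these terms sum to at most $\nu$ times the integral. The last charge is $\ent(1,\nu/n)\to0$, and the leaves have zero entropy. Now apply~\eqref{eq:telescoping}.

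\par\medskip\noindent\textbf{Converse.}
Set $m\coloneqq\min\{u,v\}$. Since $\min\{y_A,y_B\}\geq q^2m^2+\nu m$,
\begin{equation}
 \Psi\geq a_0b_0\int_0^m2q^2w\,h(P,q^2w^2+\nu w)\,dw.
\end{equation}
Thus $\Psi\geq0$, with strict inequality when $uv>0$.

Fix $N$. If $v=0$, then $S(B)-\Psi=0$. Otherwise $S(B)-\Psi=a_0b_0F(P,u)$. Now $P$ is affine in $a$ and $u$ is concave in $a$, so Lemma~\ref{lem:convexity} makes $a\mapsto F(P,u)$ convex. Hence $S(B)-\Psi$ is convex and homogeneous in $M$, and therefore subadditive. For a splitting $M=\sum_xM_x$, this says that
\begin{equation}
 \text{gain of the node}\leq\Psi(M,N)-\sum_x\Psi(M_x,N).
 \label{eq:one-step}
\end{equation}
The potential is symmetric in the parties, so the same inequality holds at Bob's nodes. Summing over the tree bounds its gain by $\Psi(I,I)$, which is the right side of~\eqref{eq:limit}.

\par\medskip\noindent\textbf{Finite levels.}
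Suppose that a tree attains $\Psi(I,I)$. Then~\eqref{eq:one-step} is always an equality, and $uv=0$ at every leaf. Some node with $u,v>0$ therefore has a child with, say, $u=0$. Equality in Jensen's inequality makes $a\mapsto F(P,u)$ affine on the segment joining the Bloch vectors of parent and child. Near the child, however, $u<v$. There $F$ strictly decreases in $u$, and $u$ is strictly concave along the segment, so the function is strictly convex. This is a contradiction.

It remains to check that $J_r$ is attained. At a node of Alice, rescale the subtree of child $x$ by $c_x\geq0$, subject to $\sum_xc_xM_x=M$. The gain is affine in $(c_x)_x$, and there are four real constraints, so some optimal choice has at most four nonzero entries. Bob's nodes are treated in the same way. Trees of depth at most $r$ with at most four children per node form a compact set, on which the gain is continuous.
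\end{proof}

Substituting~\eqref{eq:kernel-closed} into~\eqref{eq:limit} gives~\eqref{eq:intro-limit}. Since $q^2w^2+\nu w\geq w^2$ and
\begin{equation}
 \int_0^1h(1,w^2)\,dw=-\int_0^{\pi/4}\ln\tan\theta\,d\theta=\Cat,
 \label{eq:Catalan}
\end{equation}
dominated convergence gives $L(\rho^{(p)})/p\to2\Cat$ as $p\to0$.

\section{A linear bound on the charge}\label{sec:linear}
The next two constructions leave the family of two-qubit states. We analyze them by running a tree on a pure reference state and bounding its charge on every other state by a linear functional.

Let $\psi$ be pure with invertible marginals, and consider a tree whose Kraus operators are invertible. Let $K_t$ be the product Kraus operator on $AB$ leading to node $t$. The \emph{cost operator} $C$ of the tree, relative to $\psi$, is defined by
\begin{equation}
 \Theta_t\coloneqq K_t^\dagger\big(I\otimes\ln\psi^t_B-\ln\psi^t_A\otimes I\big)K_t,\qquad
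 C\coloneqq\sum_{t\text{ belonging to Bob}}\Big(\sum_y\Theta_{ty}-\Theta_t\Big).
 \label{eq:cost}
\end{equation}
The normalization of $\psi^t$ inside the logarithms does not affect $\Theta_t$.

\begin{lemma}[Linear bound]\label{lem:linear}
For every $\rho\geq0$, the total charge on $\rho$ is at most $\Tr[C\rho]$. Moreover, $C\geq0$ and $C\psi=0$.
\end{lemma}
\begin{proof}
Expanding the relative entropies gives
\begin{equation}
 \Delta(\rho^t)=\Tr[\Theta_t\rho]-D(\rho^t_A\|\psi^t_A)+D(\rho^t_B\|\psi^t_B).
\end{equation}
At a node of Bob, the marginals of the children on $A$ sum to that of the parent. Joint convexity therefore gives $\sum_yD(\rho_A^{ty}\|\psi_A^{ty})\geq D(\rho_A^t\|\psi_A^t)$. Data processing under his instrument gives the reverse inequality on $B$. This proves the bound. Charges are nonnegative, so $C\geq0$. Finally, $\Tr[\Theta_t\psi]=0$ because $\psi^t$ is pure. Hence $\Tr[C\psi]=0$, which implies $C\psi=0$.
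\end{proof}

\section{A collective protocol beyond the hierarchy}\label{sec:collective}
Late in the diagonal tree, the source resembles a weakly squeezed pair of optical modes, and an error creates an unpaired excitation on one side. The remaining moves attenuate the modes. If a noiseless pair with the same squeezing is available, the parties can spread the error over two modes, attenuate them at different speeds, and then interfere them. We first prove a saving in a matrix model of this process. We then realize the model by instruments and pay for the noiseless pair.

\subsection{A two-mode calculation}
For real symmetric matrices $Z>0$ and $0<T\leq I$ and a real vector $f$, define
\begin{equation}
 \kappa(Z,f,T)\coloneqq(Tf)^\T\ln(TZ^2T)(Tf)-f^\T\ln(ZT^2Z)f.
 \label{eq:model-cost}
\end{equation}
This will be the cost of one attenuation by both parties. Slow uniform attenuation from $Z=I$ and $|f|=1$ has total cost approaching two. The next lemma does better.

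\begin{lemma}[Saving from interference]\label{lem:two-mode}
Let $Z_0\coloneqq I_2$ and $f_0\coloneqq(1,1)^\T/\sqrt2$. There are constants $c_0>0$ and $0<\zeta<1$ and real symmetric matrices $0<T_k\leq I_2$, with $T_k=\zeta I_2$ for all large $k$, such that the sequences $Z_k\coloneqq T_kZ_{k-1}T_k$ and $f_k\coloneqq T_kf_{k-1}$ satisfy
\begin{equation}
 \sum_{k\geq1}\kappa(Z_{k-1},f_{k-1},T_k)=2-c_0.
\end{equation}
\end{lemma}
\begin{proof}
Define $W(Z,f)\coloneqq f^\T(2I-2\ln Z)f$. The \emph{excess} of a step is defined as
\begin{equation}
 \kappa(Z,f,T)+W(TZT,Tf)-W(Z,f).
\end{equation}
We have $W(Z_0,f_0)=2$, and $W(Z_k,f_k)\to0$ for every sequence of the stated form. It thus suffices to make the total excess negative.

If $T$ commutes with $Z$ and has eigenvalues $\zeta_i$, then in a common eigenbasis the excess equals
\begin{equation}
 \sum_if_i^2\big[-2(1+\zeta_i^2)\ln\zeta_i-2(1-\zeta_i^2)\big]=\sum_if_i^2\,O\big((1-\zeta_i)^3\big).
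\end{equation}
The decrements of $|f|^2$ sum to at most one. A run of commuting steps with $\|I-T\|\leq\tau$ therefore has total excess $O(\tau^2)$, whatever its length.

Next let $Z=\diag(z_1,z_2)$, $T=I-\tau Q$, and $x_{ij}\coloneqq\ln(z_i/z_j)$. The derivative of the logarithm at $\diag(y_1,y_2)$ multiplies entry $(i,j)$ by $(\ln y_i-\ln y_j)/(y_i-y_j)$. Up to $O(\tau^2)$, it follows that
\begin{align}
 \kappa(Z,f,T)&=-\tau\sum_{i,j}f_if_jQ_{ij}\big[2\ln(z_iz_j)+2x_{ij}\tanh(x_{ij}/2)\big],\\
 W(TZT,Tf)-W(Z,f)&=-\tau\sum_{i,j}f_if_jQ_{ij}\big[4-2\ln(z_iz_j)-2x_{ij}\coth(x_{ij}/2)\big],
\end{align}
with values at $x_{ij}=0$ defined by continuity. The excess is therefore
\begin{equation}
 -8\tau f_1f_2Q_{12}\left(1-\frac{x_{12}}{\sinh x_{12}}\right)+O(\tau^2).
 \label{eq:excess}
\end{equation}
In these displays, $f_1$ and $f_2$ denote the components of $f$.

Begin with $n$ steps $T=\diag(1,2^{-1/n})$. For every $n$, they lead to $Z=\diag(1,1/4)$ and $f=(1,1/2)^\T/\sqrt2$. Then take one step in which all entries of $Q$ equal one, with $\tau$ fixed so that~\eqref{eq:excess} is negative. Use $T=\zeta I_2$ from then on. For $n$ large and $\zeta$ close to one, the two commuting runs cannot cancel this negative excess.
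\end{proof}

\subsection{The operational separation}
We now fix the sequence from Lemma~\ref{lem:two-mode}. Implied constants below may depend on it, but not on $p$.

\begin{theorem}[Collective advantage at low noise]\label{thm:separation}
There are constants $c,p_0>0$ such that, for $0<p<p_0$,
\begin{equation}
 \Rtwo(\rho^{(p)})\geq J(\rho^{(p)})+\frac{cp}{\ln^3(1/p)}.
\end{equation}
\end{theorem}
\begin{proof}
Set $\ell\coloneqq\ln(1/p)$ and $u\coloneqq\ell^{-3}$. All limits are as $p\to0$.

\par\medskip\noindent\textbf{Stopping the diagonal tree.}
Run the diagonal tree until both parameters equal $u$. By~\eqref{eq:diagonal-charge}, sufficiently fine steps make its charge at most
\begin{equation}
 \nu\int_u^1h(1,q^2w^2+\nu w)\,dw+p^2.
 \label{eq:first-stage}
\end{equation}
To evaluate the omitted part of the integral, use $h(1,y)=\frac14\ln(4/y)+O(y\ln(1/y))$ for small $y$. We also have $w^2\leq q^2w^2+\nu w\leq w^2(1+\nu/w)$ and $\int_0^1\ln(1+\nu/w)\,dw=O(p\ell)$. Hence
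\begin{equation}
 \nu\int_0^uh(1,q^2w^2+\nu w)\,dw=pu\big[\ln(2/u)+1+o(1)\big].
 \label{eq:benchmark}
\end{equation}

By~\eqref{eq:diagonal-state}, each normalized leaf is equivalent to a state $\omega=(1-p)\psi+p\,\alpha\otimes\beta$ with
\begin{equation}
 \ket\psi=\frac{\ket{00}+\lambda\ket{11}}{\sqrt{1+\lambda^2}},\qquad
 \frac{2\lambda}{1+\lambda^2}=u,\qquad
 \bra1\alpha\ket1=\bra1\beta\ket1=\mu\coloneqq\frac12\left(1-\sqrt{\frac{1-u}{1+u}}\right).
\end{equation}
Both $\lambda$ and $\mu$ equal $u/2+O(u^2)$. Suppose for now that the parties also hold a noiseless copy of $\psi$. We claim that
\begin{equation}
 L(\omega\otimes\psi)\leq pu\big[\ln(2/u)+1-c_0/2+o(1)\big].
 \label{eq:assisted}
\end{equation}

\par\medskip\noindent\textbf{The instruments.}
Write each party's two qubits as $\mathbb C\oplus\mathbb C^3$. The first summand is the vacuum $\ket{00}$, and the second is spanned by the modes $\ket{10},\ket{01},\ket{11}$. The coefficient matrix of $\psi\otimes\psi$ is proportional to $1\oplus\Lambda_0$, where $\Lambda_0\coloneqq\diag(\lambda,\lambda,\lambda^2)$. The same real rotation of the first two modes on both sides preserves $\Lambda_0$. We choose it so that the excitation of the noisy qubit becomes $f\coloneqq(1,1,0)^\T/\sqrt2$.

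Extend $T_k$ to the third mode by the entry $1$ in the initial steps and by $\zeta$ in the final uniform run. Write $I-T_k^2=\sum_{j=1}^3\gamma_j\gamma_j^\T$. The six invertible operators
\begin{equation}
 \frac1{\sqrt6}\begin{pmatrix}1&\pm\sqrt3\,\gamma_j^\T\\0&T_k\end{pmatrix},\qquad j=1,2,3,
\end{equation}
form an instrument. In round $k$, Alice applies it and then Bob does.

The products $\Omega_k\coloneqq T_k\cdots T_1$ decay geometrically and have bounded condition numbers. Stop at the first $k_*$ with $\|\Omega_{k_*}\|\leq p$, so that $k_*=O(\ell)$ and $k_*\to\infty$. Bob's average final state has weight at most $p^2$ outside the vacuum. By concavity, the leaf entropies in~\eqref{eq:telescoping} sum to $O(p^2\ell)$. If $C$ is the cost operator relative to $\psi\otimes\psi$, Lemma~\ref{lem:linear} gives
\begin{equation}
 L(\omega\otimes\psi)\leq p\Tr[C\xi]+O(p^2\ell),\qquad
 \xi\coloneqq\big[(I-\psi)(\alpha\otimes\beta)(I-\psi)\big]\otimes\psi.
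 \label{eq:projected-noise}
\end{equation}
The projections may be inserted because $C$ annihilates $\psi\otimes\psi$.

\par\medskip\noindent\textbf{Approximating the cost operator.}
At any node, Alice's accumulated Kraus operator is proportional to $\left(\begin{smallmatrix}1&\Gamma_A^\T\\0&\Omega_A\end{smallmatrix}\right)$, where $\Omega_A$ is one of the $\Omega_k$. The vector $\Gamma_A$ is uniformly bounded because $\sum_k\|\Omega_k\|<\infty$. The same holds for Bob. With $z\coloneqq1+\Gamma_A^\T\Lambda_0\Gamma_B$, the reference state has coefficient matrix proportional to
\begin{equation}
 X=(1\oplus\Omega_A)
 \begin{pmatrix}z&0\\\Lambda_0\Gamma_B&I-\Lambda_0\Gamma_B\Gamma_A^\T/z\end{pmatrix}
 (1\oplus\Lambda_0)
 \begin{pmatrix}1&\Gamma_A^\T\Lambda_0/z\\0&I\end{pmatrix}
 (1\oplus\Omega_B^\T).
\end{equation}
Move the outer factors inward. Since $\Omega_A$ and $\Omega_B$ are contractions with bounded condition numbers,
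\begin{equation}
 X=E_1(1\oplus\Lambda)E_2,\qquad\Lambda\coloneqq\Omega_A\Lambda_0\Omega_B^\T,\qquad E_1,E_2=I+O(\lambda).
\end{equation}

For $Y>0$ of fixed dimension and $\|E\|\leq1/2$, we have
\begin{equation}
 \big\|\ln[(I+E)Y(I+E)^\T]-\ln Y\big\|=O\big(\|E\|(1+\|\ln Y\|)\big).
 \label{eq:log-perturbation}
\end{equation}
To see this, differentiate along $Y_s\coloneqq(I+sE)Y(I+sE)^\T$. In an eigenbasis of $Y_s$, entry $(i,j)$ of $dY_s/ds$ is $O(\|E\|\max\{y_i,y_j\})$. The corresponding entry of $d\ln Y_s/ds$ is therefore $O(\|E\|(1+|\ln(y_i/y_j)|))$.

Here $\|\ln(\Lambda\Lambda^\T)\|=O(\ell)$. We remove $E_1$ from $XX^\T$ by~\eqref{eq:log-perturbation}, and $E_2$ by operator monotonicity of the logarithm. Treating $X^\T X$ likewise gives
\begin{equation}
 \ln(XX^\T)=0\oplus\ln(\Lambda\Lambda^\T)+O(\lambda\ell),\qquad
 \ln(X^\T X)=0\oplus\ln(\Lambda^\T\Lambda)+O(\lambda\ell).
\end{equation}
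Let $C_0$ be obtained from~\eqref{eq:cost} by dropping these errors. The operators $K_t^\dagger K_t$ sum to $I$ at each of the $O(\ell)$ levels, so
\begin{equation}
 \|C-C_0\|=O(\lambda\ell^2)=o(1),\qquad\|C_0\|=O(\ell^2).
\end{equation}

The sum of the approximated $\Theta_t$ over one level equals
\begin{equation}
 I\otimes\big(0\oplus\Omega_B^\T\ln(\Lambda^\T\Lambda)\Omega_B\big)
 -\big(0\oplus\Omega_A^\T\ln(\Lambda\Lambda^\T)\Omega_A\big)\otimes I.
 \label{eq:level-sum}
\end{equation}
Thus $C_0=C_A\otimes I+I\otimes C_B$, with $C_A$ and $C_B$ supported on the modes. Evaluate each local term of~\eqref{eq:level-sum} on $f$ and add the results. After Bob's move the answer is zero, because $\Omega_A=\Omega_B$. After Alice's move in round $k$, it is $-\kappa(\lambda Z_{k-1},f_{k-1},T_k)$. The third mode does not contribute. Since
\begin{equation}
 \kappa(\lambda Z,f,T)=\kappa(Z,f,T)+2\ln(1/\lambda)\big(|f|^2-|Tf|^2\big),
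\end{equation}
Lemma~\ref{lem:two-mode} yields
\begin{equation}
 f^\T C_Af+f^\T C_Bf\leq2\ln(1/\lambda)+2-c_0+o(1).
\end{equation}

The operator $(I-\psi)(\alpha\otimes\beta)(I-\psi)$ has weight $\mu(1-\mu)$ on each of $\ket1_A\ket0_B$ and $\ket0_A\ket1_B$. On the remaining direction orthogonal to $\psi$, its weight is at most $(\mu+\lambda)^2$. Hence $\Tr\xi=O(u)$, and each marginal of $\xi$, compressed to the modes, equals $\mu ff^\T+O(u^2)$. It follows that
\begin{equation}
 \Tr[C\xi]\leq\mu\big[2\ln(1/\lambda)+2-c_0\big]+O(u^2\ell^2)+o(u).
\end{equation}
Because $u\ell^2\to0$, this and~\eqref{eq:projected-noise} prove~\eqref{eq:assisted}.

The noiseless pair does not change the charges of the first stage. Combining~\eqref{eq:continue}, \eqref{eq:first-stage}, \eqref{eq:benchmark}, and~\eqref{eq:assisted} with Theorem~\ref{thm:limit} gives, for small $p$,
\begin{equation}
 L(\rho^{(p)}\otimes\psi)\leq L(\rho^{(p)})-c_0pu/3.
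 \label{eq:assisted-saving}
\end{equation}

\par\medskip\noindent\textbf{Paying for the noiseless pairs.}
Let $s_0=O(p\ell)$ be the entropy of $\rho^{(p)}$. One-way hashing produces $\ln2-s_0$ nats of Bell pairs per copy, with communication rate $s_0$ and vanishing error~\cite{BDSW96}. Bell pairs can be diluted into $n$ copies of $\psi$, consuming $nS(A)_\psi+o(n)$ nats of entanglement and $o(n)$ communication~\cite{LP99}. We therefore set aside asymptotically $\eta n$ source copies, where
\begin{equation}
 \eta\coloneqq\frac{S(A)_\psi}{\ln2-s_0}=O\big(u^2\ln(1/u)\big),
\end{equation}
and apply Proposition~\ref{prop:coding} to $n$ further copies together with the diluted pairs. Counting all copies and all communication gives
\begin{equation}
 (1+\eta)\Rtwo(\rho^{(p)})\geq J(\rho^{(p)}\otimes\psi)-\eta s_0
 =(1+\eta)\ln2-L(\rho^{(p)}\otimes\psi)-2\eta s_0.
\end{equation}
Since $\eta s_0=o(pu)$ and $L\geq0$, inequality~\eqref{eq:assisted-saving} implies that $(1+\eta)[\Rtwo(\rho^{(p)})-J(\rho^{(p)})]\geq c_0pu/4$ for small $p$.
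\end{proof}

\section{The two-way rate in every dimension}\label{sec:all-d}
We next match the converse of~\cite{LRWW23} up to $O(p)$, uniformly in $d$. The protocol first turns $\Phi_d$ into a state with geometrically decreasing Schmidt weights, at cost $p(\ln d+O(1))$. It then merges the Schmidt levels two at a time, starting from the smallest. The noise rarely reaches the deep levels, so all the merges together cost $O(p)$.

A Hermitian operator $C$ is said to \emph{certify} a pure state $\psi$ if $\Tr[C\psi]=0$ and $L(\rho)\leq\Tr[C\rho]$ for every $\rho\geq0$. Certificates are positive semidefinite. They form a closed convex set that is invariant under local unitaries fixing $\psi$.

\subsection{Merging Schmidt levels}
Let $\phi_m$ be the state with Schmidt vectors $\ket{jj}$, $1\leq j\leq m$, and Schmidt weights $2^{-\min\{j,m-1\}}$. Let $\Pi_j$ project onto the span of the vectors $\ket{j_Aj_B}$ with $\max\{j_A,j_B\}\geq j$.

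\begin{lemma}[Geometric states]\label{lem:merge}
The state $\phi_m$ has a certificate $C_m\leq(8\Cat/3)\sum_{j=1}^{m-1}\Pi_j$.
\end{lemma}
\begin{proof}
Take $C_1=0$ and argue by induction. Levels $m-1$ and $m$ have equal weights and form a maximally entangled block. Run the diagonal tree with $u_k=1-k/n$ on this block, extending each Kraus operator by $I/\sqrt2$ on the other levels. Each outcome has probability $1/2$ in the block, so the relative weight of the block in the reference state never changes.

Let $C'$ be the cost operator of all moves except the last two. Each marginal of the normalized reference state has a logarithm consisting of two terms. The first is fixed and commutes with the Kraus operators, so it does not contribute to $C'$. The second is $0\oplus\ln\psi_A$ or $0\oplus\ln\psi_B$, with $\psi$ as in~\eqref{eq:diagonal-state}.

It follows that $C'$ is block diagonal with respect to which parties are in the block. It vanishes when neither is, and it acts only on one party's qubit when only that party is. For the sum of $\Theta_t$ over a level, the normalized traces on these two mixed sectors are $-\Tr[\alpha\ln\psi_A]$ and $\Tr[\beta\ln\psi_B]$. On the sector where both parties are in the block, the normalized trace is their sum. The Bloch vectors given after~\eqref{eq:diagonal-state} show that this sum equals
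\begin{equation}
 \frac{\atanh\sqrt{1-uv}}{\sqrt{1-uv}}\big(|b|^2-|a|^2\big)=2(u-v)h(1,uv).
\end{equation}
By~\eqref{eq:Catalan}, the normalized trace of $C'$ on that sector is at most $\frac2n\sum_{k=1}^{n-1}h(1,u_k^2)\leq2\Cat$. Since $C'\geq0$, the same bound holds on each mixed sector.

Bob's last move changes $b$ by $n^{-1/2}$. By uniform continuity of entropy, its total charge is $o(1)$, uniformly over normalized inputs. After Alice's last move, both accumulated Kraus operators have rank one on the block. Local unitaries then turn every reference leaf into a multiple of $\phi_{m-1}$. By~\eqref{eq:continue},
\begin{equation}
 L(\rho)\leq\Tr[(C'+C'')\rho]+o(1)\Tr\rho,\qquad
 C''\coloneqq\sum_{\text{leaves }t}K_t^\dagger C_{m-1}K_t\leq\frac{8\Cat}3\sum_{j=1}^{m-2}\Pi_j.
\end{equation}
The last inequality holds because the tree preserves the probability of $\Pi_j$ for $j\leq m-2$.

Average $C'+C''$ over $(I\oplus U)\otimes(I\oplus\overline U)$, with $U$ unitary on the block. This preserves both displayed inequalities. On the mixed sectors, $C'$ becomes a scalar at most $2\Cat$. On the remaining sector it annihilates the Bell state, so it becomes at most $(8\Cat/3)(I-\Phi_2)$. Thus the averaged $C'$ is at most $(8\Cat/3)\Pi_{m-1}$. A limit point as $n\to\infty$ is the required certificate.
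\end{proof}

\subsection{Matching the converse}
\begin{theorem}[Isotropic states in every dimension]\label{thm:all-d}
For every $d\geq2$ and $0\leq p\leq1$,
\begin{equation}
 (1-p)\ln d-16p\leq J(\rho^{(p,d)})\leq\Rtwo(\rho^{(p,d)})\leq(1-p)\ln d.
\end{equation}
\end{theorem}
\begin{proof}
\textbf{Ordering the Schmidt basis.}
The parties list the $d$ basis labels one at a time. At step $j=1,\ldots,d-1$, Bob speaks if $j$ is odd and Alice speaks if $j$ is even. The outcome is one of the $d-j+1$ unlisted labels, say $w$. Its Kraus operator is diagonal, with squared entry at $z$ equal to
\begin{equation}
 \begin{cases}
 1/2,&z=w,\\
 1/[2(d-j)],&z\neq w\text{ unlisted},\\
 1/(d-j+1),&z\text{ already listed}.
 \end{cases}
\end{equation}
These entries are positive and sum to one over $w$. The last label receives position $d$.

Let $j(z)$ be the position of $z$. By induction on $j$, the normalized Schmidt weight of $z$ after step $j$, for input $\Phi_d$, is
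\begin{equation}
 \frac{2^{-\min\{j,j(z)\}}}{n_j(z)},\qquad
 n_j(z)\coloneqq\begin{cases}1,&j(z)\leq j,\\d-j,&j(z)>j.\end{cases}
 \label{eq:list-weights}
\end{equation}
After relabeling by positions, every leaf is therefore a multiple of $\phi_d$. By Lemma~\ref{lem:linear} and~\eqref{eq:continue}, we obtain a certificate $C$ for $\Phi_d$ by adding $\sum_tK_t^\dagger C_dK_t$ to the cost operator of this tree.

\par\medskip\noindent\textbf{The cost of white noise.}
On the input $I/d^2$, the process is classical. The parties hold independent uniform labels $z_A,z_B$, with eventual positions $j_A,j_B$. A speaker whose label is unlisted announces it with probability $1/2$. Hence
\begin{equation}
 \Pr(j_A\geq j)\leq2^{-\lfloor(j-1)/2\rfloor},\qquad
 \Pr(j_B\geq j)\leq2^{-\lfloor j/2\rfloor},
\end{equation}
so that $\mathbb E j_A\leq4$ and $\mathbb E j_B\leq3$.

Let $\iota_j(z)$ be minus the logarithm of the weight in~\eqref{eq:list-weights}. The cost operator of the list contributes the expected sum, over odd steps, of the increments of $\iota_j(z_A)-\iota_j(z_B)$. Each $n_j(z)$ decreases from $d$ to one, and step one adds $\ln2$ to $\min\{j,j_B\}\ln 2$. This contribution is therefore at most
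\begin{equation}
 \ln d+\ln2\left(\sum_{j\text{ odd}}\Pr(j_A\geq j)-1\right)\leq\ln d+\ln2.
\end{equation}
By Lemma~\ref{lem:merge}, the leaves contribute at most $(8\Cat/3)\,\mathbb E[j_A+j_B-1]\leq16\Cat$. Since $\ln2+16\Cat<16$,
\begin{equation}
 L(\rho^{(p,d)})\leq p\Tr[C]/d^2\leq p(\ln d+16).
\end{equation}
This proves the first inequality, and Proposition~\ref{prop:coding} gives the second.

\par\medskip\noindent\textbf{The upper bound.}
Theorem~12 of~\cite{LRWW23}, with witnesses $K_A=L_B=I/d$ and $V_{AB}=I/d^2$, states that $\Rtwo(\rho)\leq D(\rho\|\tau)$ whenever $\tau\geq0$ and $\|\tau^{\T_B}\|\leq d^{-2}$. Let $\varphi\coloneqq1-(1-d^{-2})p$ be the overlap with $\Phi_d$. For $\varphi\geq1/d$, the operator
\begin{equation}
 \tau\coloneqq\frac\varphi d\Phi_d+\frac{1-\varphi}{d(d-1)}(I-\Phi_d)
\end{equation}
has $\|\tau^{\T_B}\|=d^{-2}$ and gives
\begin{equation}
 \Rtwo(\rho^{(p,d)})\leq\ln d-(1-d^{-2})p\ln(d+1)\leq(1-p)\ln d.
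\end{equation}
The second inequality uses $\ln(1+1/d)\geq1/(d+1)\geq d^{-2}\ln(d+1)$. At $\varphi=1/d$, the operator $\tau$ equals $I/d^2$. For larger $p$, keep $\tau=I/d^2$. The resulting divergence is convex in $p$ and vanishes at $p=1$, so it remains at most $(1-p)\ln d$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
\subsection{Summary}
We evaluated the limit of the copy-by-copy hierarchy for all qubit isotropic states and showed that, for $0<p<1$, approaching it requires unboundedly many rounds. At sufficiently low noise, the limit is strictly smaller than the two-way distillable randomness. This gives a negative answer to the convergence question of~\cite{Wilde26} for single-copy instruments. In every dimension, both rates of an isotropic state lie within $16p$ nats of $(1-p)\ln d$.

\subsection{Directions for further work}
The exact two-way rate remains open. For qubits, Theorem~\ref{thm:limit} and the converse of~\cite{LRWW23} place all limit points of $[\ln2-\Rtwo(\rho^{(p)})]/p$, as $p\to0$, between $\frac34\ln3\approx0.824$ and $2\Cat\approx1.832$. Our collective advantage is $o(p)$ and does not narrow this interval. A cheaper supply of noiseless pairs might do so.

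The separation relies on entanglement distillation, which is unavailable for $p\geq2/3$. We do not know whether~\eqref{eq:limit} equals the two-way rate in that range. Proving that it does would call for an extension of the potential~\eqref{eq:potential} to instruments on many copies.

\appendix
\section{Proof of the convexity lemma}\label{app:convexity}
This appendix proves Lemma~\ref{lem:convexity}. The function $F$ depends linearly on $h$, because its second term is present exactly when $u<v$. By~\eqref{eq:kernel}, it therefore suffices to treat the kernel $(P+c\sqrt y)^{-1}$ for each $c\geq1$.

\subsection{A factorization of the first derivative}
Set $U\coloneqq q^2u/\nu$, $V\coloneqq q^2v/\nu$, and $x\coloneqq qP/(c\nu)$. Up to a positive constant, the function to be studied is
\begin{equation}
 f(x,U)\coloneqq\int_0^{\min\{U,V\}}\frac{dw}{x+\sqrt{w(w+1)}}
 +\mathbf 1_{U<V}\int_{U(V+1)}^{V(U+1)}\frac{dy}{x+\sqrt y}.
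\end{equation}
For $U\geq V$, it is independent of $U$ and convex in $x$. For $0<U<V$, write $U=\sinh^2a$ and $V=\sinh^2b$, with $0<a<b$, and define
\begin{equation}
 \begin{gathered}
 r_0\coloneqq\sinh a\cosh a,\quad r_1\coloneqq\sinh a\cosh b,\quad
 r_2\coloneqq\sinh b\cosh a,\quad r_3\coloneqq\sinh b\cosh b,\\
 x_i\coloneqq x+r_i,\qquad n\coloneqq r_1+r_2+r_3,\qquad
 \frac1{r_*}\coloneqq\frac1{r_0}+\frac1{r_1}+\frac1{r_2}=\frac n{r_1r_2}.
 \end{gathered}
\end{equation}
Then $r_*<r_0<r_1<r_2$. The hyperbolic addition formulas give
\begin{align}
 r_0+Vr_2-(V+1)r_1&=[\cosh(b-a)-1]\,n,\\
 (V+1)r_0r_2-r_1r_2-Vr_0r_1&=[\cosh(b-a)-1]\,r_1r_2.
\end{align}
Consequently,
\begin{equation}
 g\coloneqq-f_U=\frac{V+1}{x_1}-\frac1{x_0}-\frac V{x_2}
 =[\cosh(b-a)-1]\,\frac{n(x+r_*)}{x_0x_1x_2}.
 \label{eq:factorization}
\end{equation}
In particular, $g>0$, which proves strict monotonicity. Also $g\to0$ as $U\uparrow V$, so $f$ is continuously differentiable across $U=V$. It remains to show that its Hessian is positive semidefinite for $0<U<V$. Convexity at $U=0$ then follows by continuity.

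\subsection{The Hessian}
We use four estimates. First, $x_0<x_1$ gives
\begin{equation}
 g\leq\frac{V(r_2-r_1)}{x_1x_2}.
 \label{eq:estimate-1}
\end{equation}

Second, $-g_x/g=\sum_{i=0}^2x_i^{-1}-(x+r_*)^{-1}$. The map $s\mapsto s/(1+xs)$ is subadditive on $s\geq0$, so this expression is nonnegative. Since $r_*<r_0$,
\begin{equation}
 0\leq-\frac{g_x}g\leq\frac{x_1+x_2}{x_1x_2}.
 \label{eq:estimate-2}
\end{equation}

Third, let a prime denote differentiation in $a$. The factor $[\cosh(b-a)-1]n$ in~\eqref{eq:factorization} is nonincreasing in $a$. Indeed, $n'\sinh(b-a)=r_3-r_0\leq n$, so
\begin{equation}
 \frac{n'}n\leq\frac1{\sinh(b-a)}\leq\coth\frac{b-a}2.
\end{equation}
The factor $(x+r_*)/x_0$ is nonincreasing as well. To see this, note that $r_*'/r_*$ is a weighted average of $r_0'/r_0=\coth a+\tanh a$, $r_1'/r_1=\coth a$, and $r_2'/r_2=\tanh a$. It is thus at most $r_0'/r_0$, while $r_*/(x+r_*)\leq r_0/x_0$. Since $U'=2r_0$, we obtain
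\begin{equation}
 \frac{f_{UU}}g\geq\frac{r_1'x_2+r_2'x_1}{2r_0x_1x_2}>0.
 \label{eq:estimate-3}
\end{equation}

Fourth, keeping only the second integral in $f$ gives
\begin{equation}
 f_{xx}\geq\int_{r_1}^{r_2}\frac{4r\,dr}{(x+r)^3}
 =\frac{2(r_2-r_1)(r_1x_2+r_2x_1)}{(x_1x_2)^2}>0.
 \label{eq:estimate-4}
\end{equation}

Finally, $r_3\geq V$ and $\cosh2a\geq2r_0$ imply that
\begin{equation}
 \begin{aligned}
 (r_1'x_2+r_2'x_1)(r_1x_2+r_2x_1)
 &=r_0\big[(V+1)x_2^2+Vx_1^2\big]+r_3\cosh(2a)\,x_1x_2\\
 &\geq r_0V(x_1+x_2)^2.
 \end{aligned}
\end{equation}
Multiply~\eqref{eq:estimate-3} by~\eqref{eq:estimate-4}, and then apply~\eqref{eq:estimate-1} and~\eqref{eq:estimate-2}:
\begin{equation}
 \frac{f_{xx}f_{UU}}g\geq\frac{V(r_2-r_1)(x_1+x_2)^2}{(x_1x_2)^3}
 \geq g\left(\frac{g_x}g\right)^2=\frac{f_{xU}^2}g.
\end{equation}
The Hessian has positive diagonal entries and nonnegative determinant, which completes the proof.

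\end{document}
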